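# Probabilistically Safe Reinforcement Learning at Minimax Cost: Deployments, Rollouts and Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns under a safety constraint pays for each policy it deploys, each rollout it collects and each episode that fails. Mestres et al. (2026) showed that robust safe gradient flow-based reinforcement learning (RSGF-RL) tolerates biased estimators. Their bounds certify an $\epsilon$-KKT point when the bias is $O(\epsilon^2)$, after $O(\epsilon^{-2})$ deployments and $O(\epsilon^{-6})$ rollouts, and they allow a constraint violation that grows with the bias. We give a variant that reweights stored trajectories. It tolerates bias $O(\epsilon)$ and deploys only $O(\epsilon^{-1})$ policies. With high probability all of them are feasible, whatever the gradient bias. For a chance constraint with risk level $\delta$, it uses $\tilde O(\epsilon^{-1})$ deployments, $\tilde O(\delta^{-1}\epsilon^{-3})$ rollouts and $\tilde O(\epsilon^{-3})$ failed episodes. We prove that all three counts are optimal up to logarithmic factors, even among learners that see whole trajectories and ignore safety during training. Finally, we show that the error floor of the unmodified RSGF-RL iteration is linear in the estimation error, where the known bound is its square root.

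## 1. Introduction

Safety requirements in robotics often take the form of chance constraints: an episode may fail with probability at most $\delta$. When learning takes place on the robot, every executed policy should meet the requirement. It also matters how many policies are deployed, how many rollouts are collected, and how many of those rollouts fail.

Several methods keep all iterates feasible under noisy information. With unbiased estimates, an $\epsilon$-KKT point of a nonconvex problem can be reached with $\tilde O(\epsilon^{-7})$ samples by log barriers (Usmanova et al., 2024), and with $\tilde O(\epsilon^{-6})$ samples by a primal-dual method for one constraint (Usmanova and Levy, 2025). Sharifi et al. (2026) allow gradient errors of known size, but need exact function values.

Other work drops feasibility of the iterates. Curtis et al. (2026) treat biased objective estimates under known constraints. For chance-constrained Markov decision processes, Lu and Yi (2026) obtain an $\tilde O(\epsilon^{-3})$ bound for an expected KKT residual that permits infeasibility. Deployment complexity has been studied for linear models (Huang et al., 2022).

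Our starting point is the analysis of RSGF-RL by Mestres et al. (2026), which extends Mestres et al. (2025) to trajectory-level constraints and biased estimators. It leaves three issues open.

1. **Effect of bias.** The violation bound depends on the gradient bias, which is rarely known. The stationarity bound scales with the square root of the bias.
2. **Cost of learning.** Every update deploys a new policy, and the number of rollouts grows quickly as $\delta\to0$.
3. **Optimality.** No lower bound is given. Oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023) do not settle the question, because one trajectory carries information about many policies through likelihood ratios.

We make the following contributions.

1. We give a variant of RSGF-RL with zero violation, a residual linear in the bias, and $O(1/\epsilon)$ deployments (Propositions 1 and 2). It handles several constraints and unbounded estimators.
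2. We determine the minimax numbers of deployments, rollouts and failures for chance-constrained policy search, up to logarithms (Propositions 3 and 4). To our knowledge, none of the three was known.
3. We sharpen the convergence bound of Mestres et al. (2026) without changing their algorithm or hypotheses (Proposition 5).

For a chance constraint the bounds compare as follows, with all other problem constants fixed.

| | Deployments | Rollouts |
|---|---|---|
| Mestres et al. (2026) | $O(\epsilon^{-2})$ | $O(\delta^{-4}\epsilon^{-6})$ |
| Proposition 3 | $\tilde O(\epsilon^{-1})$ | $\tilde O(\delta^{-1}\epsilon^{-3})$ |
| Any learner with $n$ rollouts (Proposition 4) | $\tilde\Omega(\epsilon^{-1}/\log n)$ | $\tilde\Omega(\delta^{-1}\epsilon^{-3})$ |

## 2. Background

### 2.1 Safe Reinforcement Learning

We work with a finite-horizon Markov decision process whose transitions are unknown. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have known positive densities. We write $\tau$ for a trajectory, $\mathbb E_\theta$ for expectation under $\pi_\theta$, and $\ell_\theta(\tau)=\sum_t\log\pi_\theta(a_t|s_t)$. Given functions $g_0,\dots,g_m$ of the trajectory, set $V_j(\theta)=\mathbb E_\theta[g_j(\tau)]$. The problem is
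$$\min_\theta V_0(\theta)\quad\text{s.t.}\quad \bar V(\theta):=\max_{1\le j\le m}V_j(\theta)\le0. \tag{1}$$
Its feasible set is $\mathcal C$. A point is $\epsilon$-KKT if
$$\operatorname{res}(\theta):=[\bar V(\theta)]_++\min_{u\in\mathbb R^m_+}\Big\{\Big\|\nabla V_0(\theta)+\sum_ju_j\nabla V_j(\theta)\Big\|+\sum_ju_j|V_j(\theta)|\Big\}\le\epsilon .$$
A *deployment* is a run of consecutive rollouts under one policy. We write $\mathbb B(\phi,r)$ for the closed Euclidean ball.

**Example** *(Chance constraints).* Let $A$ be a failure event, such as a collision during the episode. Taking $m=1$ and $g_1=\mathbb I(A)/\delta-1$ gives the constraint $\mathbb P_\theta(A)\le\delta$. On $\mathcal C$, the residual does not depend on how $V_1$ is scaled.

### 2.2 Robust Safe Gradient Flow

For $m=1$ and $\alpha,\beta>0$, the RSGF direction is
$$\mathcal R(\theta)=\arg\min_\xi\tfrac12\|\xi+\nabla V_0(\theta)\|^2\quad\text{s.t.}\quad\alpha V_1(\theta)+\nabla V_1(\theta)^\top\xi+\tfrac\beta2\|\xi\|^2\le0. \tag{2}$$
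This is closely related to the moving balls method (Auslender et al., 2010). Completing the square shows that $\mathcal R$ is the projection of $-\nabla V_0$ onto $\mathbb B(-\nabla V_1/\beta,\sqrt D)$, where $D=\|\nabla V_1\|^2/\beta^2-2\alpha V_1/\beta$.

RSGF-RL iterates $\theta_{t+1}=\theta_t+h_t\hat{\mathcal R}(\theta_t)$, where $\hat{\mathcal R}$ solves (2) with estimates from $N$ fresh rollouts. The value samples have bias at most $\zeta_j$ and size at most $B_j$. Each coordinate of the gradient samples has bias at most $\tilde\zeta_j$ and size at most $\tilde B_j$. The convergence result of Mestres et al. (2026) assumes the following.

**(S)** The iterates stay in a compact convex set $\Theta$, on which $\nabla V_j$ is $L_j$-Lipschitz and $D\ge\rho^2>0$. The stepsizes are deterministic and satisfy $0<h_t\le\min\{1/\alpha,\,1/(2L_0+2\bar uL_1)\}$, where $G_j=\max_\Theta\|\nabla V_j\|$ and $\bar u=(G_0+G_1/\beta)^2/(\beta\rho^2)$.

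Let $E_t=\|\hat{\mathcal R}(\theta_t)-\mathcal R(\theta_t)\|$ and $H_K=\sum_{t<K}h_t$. They prove
$$\mathbb E[E_t^2]\le\varepsilon_N^2,\qquad \limsup_{K\to\infty}\frac1{H_K}\sum_{t<K}h_tE_t^2\le\varepsilon_N^2\ \text{ a.s. if }H_K\to\infty, \tag{3}$$
where
$$\varepsilon_N^2=3\Big[d\big(\tilde\zeta_0^2+\tfrac{\tilde B_0^2}N\big)+\Big(\tfrac1\beta+\tfrac{\sqrt d\tilde B_1+G_1}{\beta^2\rho}\Big)^2d\big(\tilde\zeta_1^2+\tfrac{\tilde B_1^2}N\big)+\tfrac{4\alpha^2}{\beta^2\rho^2}\big(\zeta_1^2+\tfrac{B_1^2}N\big)\Big].$$
From this they deduce
$$\frac1{H_K}\sum_{t<K}h_t\,\mathbb E\|\mathcal R(\theta_t)\|^2=O\big(1/H_K+\varepsilon_N+\varepsilon_N^2\big). \tag{4}$$
To certify $\|\mathcal R\|\le\epsilon$ from (4), one needs $K\gtrsim\epsilon^{-2}$ and $\varepsilon_N\lesssim\epsilon^2$. In the Example, $B_1$ and $\tilde B_1$ are of order $1/\delta$, so one needs $N\gtrsim\delta^{-4}\epsilon^{-4}$.

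## 3. Safe Reinforcement Learning with Few Deployments

An estimator is a function $Y_j(\theta,\tau)\in\mathbb R^{1+d}$ with a value part and a gradient part. Its on-policy mean is
$$y_j(\theta)=(v_j(\theta),q_j(\theta)):=\mathbb E_\theta[Y_j(\theta,\tau)].$$
If $\tau$ is collected under another policy $\pi_\phi$, then
$$X_j^\phi(\theta):=e^{\ell_\theta(\tau)-\ell_\phi(\tau)}\,Y_j(\theta,\tau)$$
still has mean $y_j(\theta)$. Reweighting therefore adds no bias.

We assume the following for all $\phi\in\mathcal C$, all $\theta,\theta'\in\mathbb B(\phi,1)$ and all $0\le j\le m$. The constants satisfy $\Delta>0$, $B\ge1$ and $\sigma\in(0,1]$.

- **(A1)** $\|\nabla V_j(\theta)\|\le1$, $\ \|\nabla V_j(\theta)-\nabla V_j(\theta')\|\le\|\theta-\theta'\|$, and $V_0(\theta_0)-V_0(\phi)\le\Delta$.
- **(A2)** $\mathbb E_\phi\|X_j^\phi(\theta)\|^2\le B^2$ and $\|q_j(\phi)-\nabla V_j(\phi)\|\le\tilde\zeta$. For $j\ge1$, $|v_j(\phi)-V_j(\phi)|\le\zeta$.
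- **(A3)** Some $\xi$ satisfies $V_i(\phi)+\nabla V_i(\phi)^\top\xi+\frac12\|\xi\|^2\le-\sigma$ for all $1\le i\le m$.
- **(A4)** $\mathbb E_\phi\|X_j^\phi(\theta)-X_j^\phi(\theta')\|^2\le B^2\|\theta-\theta'\|^2$.

The unit constants are a choice of scale. Substituting $\theta=r\tilde\theta$ with $r\le1$ multiplies gradient bounds by $r$ and smoothness constants by $r^2$. Assumption (A3) then holds with $r^2\sigma$, using $r\xi$. The original residual is at most $1/r$ times the new one.

For $m=1$, (A3) is the margin condition $D\ge\rho^2$ with $\alpha=\beta=1$, imposed only on $\mathcal C$. If $\nabla\ell_\theta$ is bounded, (A2) covers the estimators of Section 2.2, with $\tilde\zeta=\sqrt d\max_j\tilde\zeta_j$. Assumption (A4) affects only the number of rollouts, and we also give bounds without it.

The method rests on a bound on path length. While the residual is at least of order $\epsilon$, the objective falls by $\Omega(\epsilon)$ per unit distance traveled. The path therefore has length $O(1/\epsilon)$, and one deployment can supply the data for a stretch of constant length.

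**Algorithm 1.** Take $\epsilon$ with $1/\epsilon\in\mathbb N$, and $\bar\delta\in(0,1)$. Set
$$b=\zeta+\epsilon,\quad K=\Big\lceil\frac\Delta\epsilon\Big\rceil,\quad J=\Big\lceil\log_2\frac{(m+1)K}{\epsilon\bar\delta}\Big\rceil,\quad N_0=\Big\lceil\frac{270B^2}{\epsilon^2}\Big\rceil,\quad N_1=\Big\lceil\frac{68B^2}\epsilon\Big\rceil .$$
For each $j$, maintain trackers $Z_j^1,\dots,Z_j^J$. For $t=0,\dots,K/\epsilon-1$:

1. **Deploy.** If $t$ is a multiple of $1/\epsilon$, set $\phi=\theta_t$ and replace the stored data by $J(N_0+N_1/\epsilon)$ rollouts of $\pi_\phi$.
2. **Track.** For each $i\le J$, take a separate batch of unused stored trajectories. If $\theta_t$ was just deployed, set $Z_j^i$ to the average of $X_j^\phi(\theta_t)$ over $N_0$ trajectories. Otherwise, add to $Z_j^i$ the average of $X_j^\phi(\theta_t)-X_j^\phi(\theta_{t-1})$ over $N_1$ trajectories.
3. **Select.** For each $j$, consider the balls that are centered at some $Z_j^i$ and contain more than half of $Z_j^1,\dots,Z_j^J$. Let $(\hat v_j,\hat q_j)$ be the center of a smallest one.
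4. **Monitor.** If $\max_{j\ge1}\hat v_j>-2b$, stop.
5. **Step.** With $c_j=\min\{\hat v_j+4b,0\}$, compute
$$\xi_t=\arg\min_\xi\tfrac12\|\xi+\hat q_0\|^2\quad\text{s.t.}\quad c_j+\hat q_j^\top\xi+\tfrac12\|\xi\|^2\le0\quad(1\le j\le m). \tag{5}$$
Set $\theta_{t+1}=\theta_t+h_t\xi_t$, where $h_t=\epsilon/(2\max\{\epsilon,\|\xi_t\|\})$.

Return the iterate $\theta_{\rm out}$ with the smallest computed $\|\xi_t\|$, or $\theta_0$ if none was computed.

The *restarted variant* stores $JN_0/\epsilon$ rollouts per deployment and always uses the first rule in Step 2. In both variants, (5) is feasible because $c_j\le0$.

Several ingredients are borrowed. Step 2 is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), used for policy gradients by Xu et al. (2020). Controlling importance weights by short steps appears in Zhang et al. (2021). Offline optimization between deployments appears in Metelli et al. (2018), and off-policy RSGF in Mestres et al. (2025). Step 3 is a metric median (Hsu and Sabato, 2016). The clipping in Step 5 is in the spirit of the $\epsilon$-active constraints of Zoutendijk (1960).

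We first consider safety.

**Proposition 1** *(Exact safety).* Assume (A1), (A2), (A4) and $\theta_0\in\mathcal C$. With probability at least $1-\bar\delta$, all iterates of Algorithm 1 lie in $\mathcal C$, whatever the value of $\tilde\zeta$. The same holds for the restarted variant without (A4).

The algorithm does not use $\tilde\zeta$ or $\sigma$. By comparison, obtaining exact safety by tightening the constraint, as suggested by Mestres et al. (2026), requires a known bound on the gradient bias. The next result shows that the monitor cannot stop the run before a good point has been found.

**Proposition 2** *(Convergence).* Assume (A1)–(A4) and $\bar V(\theta_0)\le-3(\zeta+\epsilon)$. With probability at least $1-\bar\delta$, all iterates are feasible and
$$\operatorname{res}(\theta_{\rm out})\le\frac{160}\sigma\,(\zeta+\tilde\zeta+2\epsilon). \tag{6}$$
For $m=1$ and $\alpha=\beta=1$, the same bound holds for $\|\mathcal R(\theta_{\rm out})\|$. The algorithm makes at most $K=\lceil\Delta/\epsilon\rceil$ deployments and $340JKB^2/\epsilon^2$ rollouts.

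Without (A4), the restarted variant has the same guarantees, with at most $K$ deployments and $271JKB^2/\epsilon^3$ rollouts.

Both propositions are proved in Appendix A. Only second moments enter these bounds, which is what makes them effective for rare failures.

Let $\mathcal P(\delta,\kappa,\sigma)$ be the class of problems in the Example that satisfy $|g_0|\le1$, (A3), $V_1(\theta_0)\le-\sigma$, and the following condition on the policies.

**(P)** For each $\phi$ there is a function $S(\tau)\ge1$ with $\mathbb E_\phi e^{S/\kappa}\le2$ such that, on $\mathbb B(\phi,1)$, the map $\theta\mapsto\nabla\ell_\theta(\tau)$ is bounded by $S$ and is $S^2$-Lipschitz.

Condition (P) includes untruncated Gaussian policies with fixed covariance, provided the mean $\mu_\theta(s)$ has a uniformly bounded and Lipschitz Jacobian in $\theta$. In that case one can take $S=C(1+\sum_t\|a_t-\mu_\phi(s_t)\|)$.

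**Proposition 3** *(Chance constraints).* Let $\epsilon,\bar\delta\in(0,1)$. On every problem in $\mathcal P(\delta,\kappa,\sigma)$, run Algorithm 1, suitably scaled, with $Y_j=g_j\cdot(1,\nabla\ell_\theta)$. With probability at least $1-\bar\delta$:

1. every deployed policy satisfies $\mathbb P_\theta(A)\le\delta$;
2. the output is feasible and $\epsilon$-KKT;
3. the run has $\tilde O(\epsilon^{-1})$ deployments, $\tilde O(\delta^{-1}\epsilon^{-3})$ rollouts and $\tilde O(\epsilon^{-3})$ failed episodes.

Here $\tilde O$ hides a polynomial in $\kappa$, $1/\sigma$ and $\log(2/(\epsilon\delta\bar\delta))$, with no further dependence on $d$.

The proof is in Appendix B.

## 4. Optimality and Comparison

### 4.1 Lower bounds

We now allow any randomized learner. It knows the policy class, $g_0$ and $A$. It observes whole trajectories and may deploy unsafe policies.

**Proposition 4** *(Lower bounds).* There are absolute constants $\kappa_0,\sigma_0,\epsilon_0,c>0$ with the following property. Let $\delta\le1/3$, $\epsilon\le\epsilon_0$ and $\bar\epsilon=\epsilon\log^2(1/\epsilon)$. There is a finite family in $\mathcal P(\delta,\kappa_0,\sigma_0)$, with $d\le1/\epsilon$, whose members differ only in their transition probabilities, and for which the following holds.

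Suppose that on each member, with probability at least $1/2$, a learner returns an $\epsilon$-KKT point using at most $n$ rollouts, $n_{\rm f}$ failed episodes and $K$ deployments. Then
$$n\ge\frac c{\delta\bar\epsilon^{\,3}},\qquad n_{\rm f}\ge\frac c{\bar\epsilon^{\,3}},\qquad K\ge\frac c{\bar\epsilon\log(8n)}.$$

Thus Algorithm 1 attains the three optimal orders simultaneously. In the worst case, safety during training costs at most logarithmic factors.

The proof, in Appendix C, hides a string of signs in the failure probability, in such a way that every approximate KKT point reveals the string. It combines the chain idea of Carmon et al. (2020) with a noisy form of the LeadingOnes problem (Droste et al., 2006). Trajectory reuse can give faster unconstrained rates when divergences between policies are uniformly bounded (Montenegro et al., 2025). Our instances do not have that property.

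### 4.2 The unmodified RSGF-RL iteration

The term linear in $\varepsilon_N$ can be removed from (4) without reweighting and without a feasible initial policy.

**Proposition 5** *(Linear error floor).* Under (S), there are constants $\Delta_W$ and $\Gamma$, independent of the estimators, such that RSGF-RL satisfies, almost surely for all $K$,
$$\sum_{t<K}h_t\|\mathcal R(\theta_t)\|^2\le4\Delta_W+4\Gamma\sum_{t<K}h_tE_t^2 .$$
By (3), the left side of (4) is therefore at most $4\Delta_W/H_K+4\Gamma\varepsilon_N^2$. If $H_K\to\infty$, then $\liminf_t\|\mathcal R(\theta_t)\|\le2\sqrt\Gamma\,\varepsilon_N$ almost surely.

The order in the bias is sharp. With $V_0=\frac12\|\theta\|^2$, an inactive constraint and a small constant gradient bias $p$, the iterates tend to $-p$, where $\|\mathcal R\|=\|p\|$. The proof, in Appendix D, uses an augmented Lagrangian with a multiplier that depends on $\theta$, as in Glad and Polak (1979).

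### 4.3 Discussion of the scope

Algorithm 1 needs estimators that can be evaluated on stored trajectories, and a known bound on the value bias. Its convergence guarantee needs a strictly safe initial policy. We do not analyze the multi-step Adam update used in the experiments of Mestres et al. (2026), and we report no experiments. The dependence on $\kappa$ and $\sigma$ and the logarithmic factors are not optimized. The lower bounds use a dimension that grows with $1/\epsilon$, so faster rates may hold in fixed dimension.

## 5. Conclusions

Up to logarithms, chance-constrained policy search costs $\epsilon^{-1}$ deployments, $\delta^{-1}\epsilon^{-3}$ rollouts and $\epsilon^{-3}$ failures. One variant of RSGF-RL achieves all three while keeping every deployed policy feasible with high probability, and its accuracy degrades only linearly with estimator bias. The optimal dependence on the horizon and on the feasibility margin remains open.

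## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Auslender, R. Shefi, M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.*, 2010.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- F. Curtis, X. Qu, D. Robinson. A stochastic proximal-gradient method for regularized generally constrained continuous optimization. arXiv:2610.35752, 2026.
- S. Droste, T. Jansen, I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*, 2006.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- T. Glad, E. Polak. A multiplier method with automatic limitation of penalty growth. *Math. Program.*, 1979.
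- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
- C. Lu, H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.
- P. Mestres, V. Gabbita, J. Siu, S. Esteban, H. Serneke, J. Burdick, A. Ames. Towards probabilistically safe reinforcement learning: Theory and deployment on humanoid and aerial robots. arXiv:2611.19616, 2026.
- P. Mestres, A. Marzabal, J. Cortés. Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow. arXiv:2510.01492, 2025.
- A. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. Metelli. Reusing trajectories in policy gradients enables fast convergence. Preprint, 2025.
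- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- S. Sharifi, J. Wang, M. Fazlyab. Anytime-feasible gradient descent for constrained optimization under gradient uncertainty. arXiv:2609.23848, 2026.
- I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.
- I. Usmanova, K. Levy. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349, 2025.
- P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.
- J. Zhang, C. Ni, Z. Yu, C. Szepesvári, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021.
- G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.

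## Appendix A. Proof of Propositions 1 and 2

Call the $1/\epsilon$ iterations that share a deployment an *epoch*. Every step has $h_t\le1/2$ and length at most $\epsilon/2$, so an epoch stays in $\mathbb B(\phi,1)$.

**Lemma 6** *(Tracking).* Condition on the history before an epoch, and suppose that $\phi\in\mathcal C$. Under (A2) and (A4), for each $j$, with probability at least $1-2^{-J}$,
$$\|(\hat v_j,\hat q_j)-y_j(\theta_t)\|\le\epsilon \tag{7}$$
throughout the epoch. For the restarted variant, under (A2) alone, (7) holds at each single iteration with probability at least $1-2^{-J}$.

*Proof.* The trackers are dependent, since all of them influence the iterates. We handle this with a product supermartingale.

Number the iterations of the epoch $s=0,\dots,1/\epsilon-1$. Reveal each stored trajectory when it is first used. Let $D_s^i=Z_j^i-y_j(\theta_s)$ be the error at iteration $s$, with $D_{-1}^i=0$, and freeze the errors if the algorithm stops.

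Given the past, $\theta_s$ is fixed. The increments $D_s^i-D_{s-1}^i$ are then centered and independent across $i$. Their second moments are at most
$$\nu_0=\frac{B^2}{N_0}\le\frac{\epsilon^2}{270},\qquad \nu_s=\frac{B^2\epsilon^2}{4N_1}\le\frac{\epsilon^3}{272}\quad(s\ge1).$$
Put $R_s=\sum_{s'>s}\nu_{s'}$, so that $R_{-1}\le\epsilon^2/135$. By conditional independence,
$$\Pi_s=\prod_{i=1}^J\Big(1+\frac{135}{\epsilon^2}\big(\|D_s^i\|^2+R_s\big)\Big)$$
is a nonnegative supermartingale with $\Pi_{-1}\le2^J$. If at least half of the errors exceed $\epsilon/3$ in norm, then $\Pi_s\ge16^{J/2}=4^J$. By Ville's maximal inequality, the probability that this ever happens is at most $2^{-J}$.

Otherwise, more than half of the trackers lie within $\epsilon/3$ of $y_j(\theta_s)$. The selected ball then has radius at most $2\epsilon/3$, and it contains one of these trackers. This gives (7). For the restarted variant, apply the same argument to a single iteration. ∎

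*Proof of Proposition 1.* Let $\mathcal E$ be the event that (7) holds for all $j$ at every executed iteration of every epoch with $\phi\in\mathcal C$. Lemma 6 and a union bound give
$$\mathbb P(\mathcal E)\ge1-(m+1)(K/\epsilon)2^{-J}\ge1-\bar\delta.$$

Work on $\mathcal E$, and suppose that $\theta_0,\dots,\theta_t\in\mathcal C$. Put $\eta=\tilde\zeta+\epsilon$. By (A2) and (7),
$$|\hat v_j-V_j(\theta_t)|\le b\quad(j\ge1),\qquad\|\hat q_j-\nabla V_j(\theta_t)\|\le\eta\quad(j\ge0). \tag{8}$$
If the monitor does not stop the run, then $\bar V(\theta_t)\le-b\le-\epsilon$. The step has length at most $\epsilon/2$, so (A1) gives $\theta_{t+1}\in\mathcal C$. The result follows by induction. ∎

*Proof of Proposition 2.* The counts follow from the definitions. Work on $\mathcal E$, where all iterates are feasible and (8) always holds. Put $e=b+\eta=\zeta+\tilde\zeta+2\epsilon$.

At a feasible point, both $\operatorname{res}$ and $\|\mathcal R\|$ are at most $\|\nabla V_0\|\le1$. We may therefore assume $e\le\sigma/10$. By (8) and feasibility,
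$$V_j\le\min\{V_j+3b,0\}\le c_j\le V_j+5b. \tag{9}$$

*Step 1 (a short direction is computed).* Suppose that every computed direction has $\|\xi_t\|>4\eta$. We claim that $\bar V(\theta_t)\le-3b$ for all $t$.

This holds at $t=0$. If it holds at $t$, then $\hat v_j\le-2b$ for all $j\ge1$, so the run continues. By smoothness, (5), (8) and $h_t\le1/2$,
$$V_j(\theta_{t+1})\le V_j(\theta_t)-h_tc_j-\tfrac{h_t}2\|\xi_t\|^2+h_t\eta\|\xi_t\|+\tfrac{h_t^2}2\|\xi_t\|^2\le V_j(\theta_t)-h_tc_j .$$
By (9), $c_j\ge V_j(\theta_t)+3b$. Hence
$$V_j(\theta_{t+1})+3b\le(1-h_t)(V_j(\theta_t)+3b)\le0.$$
This proves the claim, and shows that all $K/\epsilon$ steps are taken.

The vector $\xi_t$ is the projection of $-\hat q_0$ onto a convex set containing $0$. So $\hat q_0^\top\xi_t\le-\|\xi_t\|^2$. The same smoothness estimate gives
$$V_0(\theta_t)-V_0(\theta_{t+1})\ge\tfrac{h_t}2\|\xi_t\|^2=\tfrac\epsilon4\|\xi_t\|>\epsilon^2 .$$
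The total decrease exceeds $K\epsilon\ge\Delta$, which contradicts (A1). So the direction $\xi$ computed at $\theta_{\rm out}$ satisfies $\|\xi\|\le4\eta$.

*Step 2 (multipliers).* From now on, evaluate everything at $\theta_{\rm out}$. Note that $\|\hat q_j\|\le2$. Let $\xi^*$ minimize
$$\max_{j\ge1}\{V_j+\nabla V_j^\top\xi'\}+\tfrac12\|\xi'\|^2$$
over $\xi'$. Then $-\xi^*$ is a convex combination of the $\nabla V_j$, so $\|\xi^*\|\le1$. By (A3), (8) and (9),
$$c_j+\hat q_j^\top\xi^*+\tfrac12\|\xi^*\|^2\le-\sigma+5b+\eta\le-\sigma/2 .$$
Thus (5) satisfies Slater's condition and has a multiplier $u\ge0$. The minimum of its Lagrangian is the optimal value of (5), which is nonnegative. Evaluating the Lagrangian at $\xi^*$ gives $0\le\frac92-\frac\sigma2\|u\|_1$. Hence $\|u\|_1\le9/\sigma$.

*Step 3 (residual).* Stationarity in (5) reads $\hat q_0+\sum_ju_j\hat q_j=-(1+\|u\|_1)\xi$. Therefore
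$$\Big\|\nabla V_0+\sum_ju_j\nabla V_j\Big\|\le(1+\|u\|_1)(\|\xi\|+\eta)\le50\eta/\sigma .$$
If $u_j>0$, constraint $j$ of (5) is active, so $|c_j|\le3\|\xi\|\le12\eta$. By (9), $|V_j|\le12\eta+5b$. Altogether, $\operatorname{res}\le(158\eta+45b)/\sigma$, which proves (6).

Now let $m=1$ and $\alpha=\beta=1$. Then $\xi$ and $\mathcal R$ are projections onto balls, with squared radii $\hat D=\|\hat q_1\|^2-2c_1$ and $D\ge2\sigma$. By (8) and (9), $|\hat D-D|\le3\eta+10b$. Projection onto a ball is 1-Lipschitz in each of the point, the center and the radius. Hence
$$\|\mathcal R\|\le\|\xi\|+2\eta+(3\eta+10b)/\sqrt{2\sigma}\le160e/\sigma .\qquad∎$$

## Appendix B. Proof of Proposition 3

Here $C$ denotes absolute constants. Put $\Lambda=2+\log(1/\delta)$ and $r_0=1/(4\kappa\Lambda)$. Since $S\ge1$, we have $\kappa\ge1$. Fix $\phi\in\mathcal C$, and set
$$U=1+\mathbb I(A)/\delta,\qquad \Psi=3S^2e^{r_0S}.$$

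*Step 1 (moments).* With $w=e^{\ell_\theta-\ell_\phi}$, we have $X_j^\phi(\theta)=g_j\cdot(w,\nabla w)$. On $\mathbb B(\phi,r_0)$ we have $w\le e^{r_0S}$, so $X_j^\phi$ is bounded by $U\Psi$ and is $U\Psi$-Lipschitz.

Condition (P) gives $\|S\|_{L^p}\le C\kappa p$ for $p\ge1$. Hence
$$\|\Psi\|_{L^{2\Lambda}}\le3\|S\|_{L^{8\Lambda}}^2\|e^{r_0S}\|_{L^{4\Lambda}}\le C(\kappa\Lambda)^2 .$$
Since $\mathbb P_\phi(A)\le\delta$ and $\delta^{-1/\Lambda}\le3$, Hölder's inequality gives $\mathbb E_\phi[\mathbb I(A)\Psi^k]\le3\delta\|\Psi\|_{L^{2\Lambda}}^k$ for $k=1,2$. Therefore
$$\mathbb E_\phi[U\Psi]\le C(\kappa\Lambda)^2,\qquad\mathbb E_\phi[U^2\Psi^2]\le C(\kappa\Lambda)^4/\delta .$$
By dominated convergence, $\mathbb E_\phi X_j^\phi(\theta)=(V_j(\theta),\nabla V_j(\theta))$. So the estimators are unbiased. Moreover, on $\mathbb B(\phi,r_0)$, both the norm and the Lipschitz constant of $\nabla V_j$ are at most $C(\kappa\Lambda)^2$.

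*Step 2 (scaling).* Rescale with $r=1/(C(\kappa\Lambda)^2)\le r_0$. Then (A1)–(A4) hold with $\Delta=2$, $\zeta=\tilde\zeta=0$, $B^2=C(\kappa\Lambda)^4/\delta$ and margin $r^2\sigma$.

Apply Proposition 2 with failure probability $\bar\delta/2$ and accuracy $1/\lceil320/(r^3\sigma\epsilon)\rceil$. Its condition on $\theta_0$ follows from $V_1(\theta_0)\le-\sigma$. The rescaled residual is at most $r\epsilon$, so the original residual is at most $\epsilon$. The bounds on deployments and rollouts follow.

*Step 3 (failures).* Let $n$ be the scheduled number of rollouts. A rollout of a feasible policy fails with conditional probability at most $\delta$. The number of failures among such rollouts is therefore stochastically dominated by $\mathrm{Bin}(n,\delta)$. By Chernoff's bound and $n\delta\ge270J$, it exceeds $2n\delta=\tilde O(\epsilon^{-3})$ with probability at most $e^{-n\delta/3}\le\bar\delta/2$. ∎

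## Appendix C. Proof of Proposition 4

Let $M$ be the largest multiple of $10$ with $51200\,\epsilon M\log^2M\le1$. Then $M$ is of order $1/\bar\epsilon$, and it is as large as we need once $\epsilon_0$ is small. Put
$$Y=2\log M,\qquad\omega=\frac1{100Y^2},\qquad R=Y\sqrt M .$$
Thus $128M\epsilon\le\omega$.

**The instances.** Write $\theta=(x_0,x)\in\mathbb R\times\mathbb R^M$, and take $\theta_0=0$. Define two nondecreasing functions on $[0,\infty)$.

- $W_1(r)=\omega r^2/(32M)$ for $r\le R+\pi$. Its derivative then decreases linearly to $0$ over an interval of length one, and $W_1$ is constant afterwards. In particular, $0\le W_1\le1/16$.
- $W_2(r)$ equals $0$ for $r\le R$, equals $1-\cos(r-R)$ on $[R,R+\pi]$, and equals $2$ afterwards.

Set
$$f(\theta)=\tfrac12-\cos x_0+W_1(\|x\|)+W_2(\|x\|).$$
Then $|f|\le4$, and $\nabla f$ is bounded and Lipschitz with absolute constants.

An episode consists of one action $(e_0,e_1,\mathbf a)$, whose three parts are independent under $\pi_\theta$.

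- The signs $e_0,e_1\in\{\pm1\}$ have means $\frac12\sin x_0$ and $f(\theta)/8$.
- The word $\mathbf a$ is generated letter by letter. Letter $i$ equals $a\in\{-1,0,1\}$ with probability $e^{ax_i}/(1+2\cosh x_i)$. The word ends with its first $0$, or after $M$ letters.

The instance is a string $z\in\{\pm1\}^M$. Let $\operatorname{lead}(\mathbf a)$ be the length of the longest common prefix of $\mathbf a$ and $z$. The episode moves to a failure state with probability
$$\delta\Big(1+\frac{e_1}2-\frac{\operatorname{lead}(\mathbf a)}{256M}\Big)\in\Big[\frac\delta4,\frac12\Big]. \tag{10}$$
Take $g_0=e_0$ and $H(x)=\mathbb E_\theta\operatorname{lead}(\mathbf a)$. Then
$$V_0=\tfrac12\sin x_0,\qquad V_1=F/16,\qquad F:=f-\frac H{16M}.$$
Since $0\le H\le M$,
$$\big|F+\tfrac12-(1-\cos x_0)-W_2(\|x\|)\big|\le\tfrac1{16}. \tag{11}$$

**Lemma 7** *(Membership).* Every instance lies in $\mathcal P(\delta,\kappa_0,\sigma_0)$, for absolute constants $\kappa_0$ and $\sigma_0$.

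*Proof.* Let $Z$ be the score of the word. Its $i$th entry is $a_i-m_i$ if letter $i$ is drawn, and $0$ otherwise, where $m_i$ is the mean of that letter.

Let $p_i=1/(1+2\cosh x_i)\le1/3$ be the probability of the letter $0$. The letter has variance $p_i(1-p_i)+4p_i^2\le\frac73p_i$. Let $\Phi_i$ be the expectation of $\exp(\sum_{l\ge i}Z_l^2/20)$, given that letter $i$ is drawn, and set $\Phi_{M+1}=1$.

We have $e^{t/20}\le1+t/10$ on $[0,4]$. So $\Phi_{i+1}\le2$ implies
$$\Phi_i\le p_ie^{1/20}+2\big(1-p_i+\tfrac7{30}p_i\big)\le2 .$$
By backward induction, $\mathbb E\exp(\|Z\|^2/20)\le2$.

For a fixed word, $Z$ is 1-Lipschitz in $x$. The scores of $e_0$ and $e_1$ are bounded and Lipschitz, because each sign has probability at least $1/4$. Hence (P) holds with $S=C+\|Z\|$ and an absolute constant $\kappa_0$. Jensen's inequality also gives $\mathbb E\|Z\|\le4$, so
$$\|\nabla H\|=\|\mathbb E[\operatorname{lead}(\mathbf a)Z]\|\le4M.$$

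For (A3), let $\theta$ be feasible. If $F\le-1/8$, take $\xi=0$. Otherwise, by (11), one of $1-\cos x_0$ and $W_2(\|x\|)$ lies in $[1/8,5/8]$. Its derivative then has magnitude at least $\sqrt{15}/8$, and so
$$\|\nabla F\|\ge\sqrt{15}/8-1/4\ge1/5.$$
Taking $\xi=-\nabla V_1$ gives (A3) with $\sigma_0=1/12800$. Finally, $V_1(0)\le-1/32$. ∎

**Lemma 8** *(KKT points reveal the instance).* If $\operatorname{res}(\theta)\le\epsilon$, then $\operatorname{sign}(x)=z$.

*Proof. Step 1 (reduction to $x$).* We have $F\le16\epsilon\le1/16$. By (11), $\cos x_0\ge3/8$ and $\|x\|<R+\pi$.

Let $u$ attain the minimum in the residual. Its $x_0$ component gives $|\frac12\cos x_0+\frac u{16}\sin x_0|\le\epsilon$, so $u/16\ge1/8$. The remaining components then give $\|\nabla_xF\|\le8\epsilon$.

We can write $16M\nabla_xF=\omega'x-\nabla H$, where $\omega'\ge\omega$, with equality if $\|x\|\le R$. Therefore $\|\omega'x-\nabla H\|\le128M\epsilon\le\omega$.

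*Step 2 (bounding the coordinates).* Define
$$y_j=z_jx_j,\qquad q(y)=\frac{e^y}{1+2\cosh y},\qquad P_i=\prod_{j\le i}q(y_j),\qquad Q_j=\sum_{i\ge j}P_i .$$
Then $H=\sum_{i=1}^MP_i$ and $\partial H/\partial y_j=\lambda(y_j)Q_j$, where
$$\lambda(y)=\frac{q'(y)}{q(y)}=\frac{1+2e^{-y}}{1+2\cosh y}\ge1-q(y).$$
Step 1 gives
$$|\omega'y_j-\lambda(y_j)Q_j|\le\omega\qquad\text{for all }j. \tag{12}$$
Hence $y_j\ge-1$, and so $q(y_j)\ge1/12$.

If $y_j\ge Y$, then (12) gives $\omega\le\lambda(y_j)Q_j\le3e^{-Y}M=3/M$. This is false for large $M$. So $|y_j|\le Y$ for all $j$, which implies $\|x\|\le R$ and $\omega'=\omega$. By (12),
$$(1-q(y_j))\,Q_j\le2\omega Y .$$

*Step 3 (the chain is complete).* Suppose that some $P_i<1/2$, and let $I$ be the first such index. Then $P_I\ge1/24$, so $Q_j\ge(I-j+1)/24$ for $j\le I$. Therefore
$$\tfrac12<1-P_I\le\sum_{j\le I}(1-q(y_j))\le48\omega Y(1+\log M)\le48\omega Y^2<\tfrac12,$$
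a contradiction. Thus $q(y_j)\ge P_M\ge1/2>q(0)$, and every $y_j$ is positive. ∎

*Proof of Proposition 4.* Draw $z$ uniformly, and let $\mathbb P$ be the joint law of $z$ and the run. By Lemma 8, with probability at least $1/2$ the learner identifies $z$ within its three budgets. Call $\operatorname{sign}(x)$ of its output its *guess*.

Let $\mathbb P^i$ be the law obtained by replacing $\operatorname{lead}$ with $\min\{\operatorname{lead},i\}$ in (10). Under $\mathbb P^i$, the suffix $z_{>i}$ is independent of the pair consisting of $z_{\le i}$ and the transcript. Conditionally on that pair, every word in the transcript therefore satisfies
$$\mathbb P^i(\operatorname{lead}\ge i+l\mid\cdot\,)\le2^{-l}\,\mathbb I(\operatorname{lead}\ge i),\qquad l\ge0. \tag{13}$$

*Step 1 (advancing five letters takes many rollouts).* Put
$$n_0=\Big\lfloor\frac{M^2}{6144\,\delta}\Big\rfloor,\qquad n_*=\frac{n_0M}{10},\qquad n'=n_*+n_0-1 .$$
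After the learner stops, extend the run by playing its guess forever as the word, with $e_0=e_1=1$.

Let $t_i\le\infty$ be the first time at which $n_0$ words with $\operatorname{lead}\ge i$ have been played. The $t_i$ are nondecreasing, and $t_0=n_0$. Define
$$T_i=\min\{t_i+n_0,n'\},\qquad \mathcal E_i=\{t_{i+5}\le T_i\}.$$
The stopping time $T_i$ is determined by $z_{\le i}$ and the transcript. Up to time $T_i$, at most $2n_0$ words have $\operatorname{lead}\ge i$. By (13) and Markov's inequality,
$$\mathbb P^i(\mathcal E_i)\le2\cdot2^{-5}=1/16.$$
Since $\sum_{l\ge1}(2l-1)2^{-l}=3$, (13) also gives
$$\mathbb E^i\sum_{t\le T_i}[\operatorname{lead}(\mathbf a_t)-i]_+^2\le6n_0 .$$

For $p,p'$ in the range (10), $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le8(p-p')^2/\delta$. Apply the chain rule to the laws of $z$ and the transcript stopped at $T_i$. This gives
$$\mathrm{KL}(\mathbb P^i\|\mathbb P)\le48\delta n_0/M^2\le1/128.$$
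By Pinsker's inequality, $\mathbb P(\mathcal E_i)\le1/8$.

*Step 2 (rollouts and failures).* Consider the $M/5$ events $\mathcal E_0,\mathcal E_5,\dots,\mathcal E_{M-5}$. By Markov's inequality, with probability at least $3/4$ fewer than half of them occur.

In that case $t_M>n'$. Indeed, if $t_M\le n'$, then each event that does not occur gives $t_{i+5}>t_i+n_0$. Summing gives $t_M>n_0+n_*$, a contradiction.

A correct guess after fewer than $n_*$ rollouts implies $t_M\le n'$, so it has probability at most $1/4$. Hence, with probability at least $1/4$, the learner respects its budgets and makes at least $n_*$ rollouts. This proves $n\ge n_*$.

Each rollout of the extended run fails with conditional probability at least $\delta/4$. By Chernoff's bound, the first $n_*$ rollouts contain at least $\delta n_*/8$ failures, except with probability $e^{-\delta n_*/32}<1/4$. Hence $n_{\rm f}\ge\delta n_*/8$. Since $n_*$ is of order $M^3/\delta$, the first two bounds follow.

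*Step 3 (deployments).* Stop the learner if it would exceed $n$ rollouts or $K$ deployments. At the start of each deployment, draw $n$ actions in advance, of which the learner uses an initial segment. Count the guess as one further deployment containing a single word.

Let $k_i\le\infty$ be the first deployment in which some drawn word has $\operatorname{lead}\ge i$. All responses before deployment $k_i$ involve words with $\operatorname{lead}<i$. So $z$ and the words drawn up to and including that deployment have the same joint law under $\mathbb P$ and $\mathbb P^i$.

With $l=\lceil\log_2(8n)\rceil$, (13) gives
$$\mathbb P(k_{i+l}=k_i<\infty)\le n2^{-l}\le1/8 .$$
Apply this for $i=0,l,\dots,(\lfloor M/l\rfloor-1)l$. With probability at least $3/4$, at most half of these events occur.

With probability at least $1/2$ the guess is correct, and then $k_M\le K+1$. Both happen together with positive probability. Since $k_0=1$, we get $K\ge\frac12\lfloor M/l\rfloor$. Step 2 implies $K\ge1$, and therefore $K\ge M/(4l)$. ∎

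## Appendix D. Proof of Proposition 5

*Step 1 (the multiplier).* Define $u(\theta)\ge0$ by
$$1+\beta u=\max\big\{1,\ \|\nabla V_1/\beta-\nabla V_0\|/\sqrt D\big\}.$$
Since $x-1\le x^2$, we have $u\le\bar u$. The functions $\nabla V_j$ and $D$ are bounded and Lipschitz on $\Theta$, and $D\ge\rho^2$. Hence $u$ is Lipschitz on $\Theta$, with a constant that we call $L_u$.

The projection formula for $\mathcal R$ gives
$$\nabla V_0+u\nabla V_1=-(1+\beta u)\mathcal R.$$
The constraint value $s=\alpha V_1+\nabla V_1^\top\mathcal R+\frac\beta2\|\mathcal R\|^2$ satisfies $s\le0$ and $us=0$. So $(\mu-u)s\le0$ for every $\mu\ge0$, which yields
$$(\nabla V_0+\mu\nabla V_1)^\top\mathcal R\le-\Big(1+\frac{\beta(u+\mu)}2\Big)\|\mathcal R\|^2-\alpha(\mu-u)V_1 . \tag{14}$$

*Step 2 (the merit function).* Put $\gamma=1+8L_u^2/\alpha$ and
$$W(\theta)=\max_{\mu\ge0}\Big\{V_0(\theta)+\mu V_1(\theta)-\frac{(\mu-u(\theta))^2}{2\gamma}\Big\}.$$
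The maximizer is $[u+\gamma V_1]_+$, which is at most $\bar\mu:=\bar u+\gamma\max_\Theta[V_1]_+$.

Fix $t$. Unprimed quantities refer to iteration $t$, and primed ones are evaluated at $\theta_{t+1}$. Let $\mu$ be the maximizer at $\theta_{t+1}$. We claim that
$$(L_0+\mu L_1)h\le(1+\beta\mu)/2 . \tag{15}$$
If $\mu\le\bar u$, this follows from (S). Otherwise $\mu>u'$, so $V_1'>0$ and $\rho^2\le D'\le G_1^2/\beta^2$. Then $\bar u\ge1/\beta$, and (S) gives $L_0h\le1/2$ and $L_1h\le\beta/2$.

*Step 3 (descent).* Put $x=|\mu-u|$ and $\mu_h=(1-\alpha h)\mu+\alpha hu\ge0$. We have
$$\|\nabla V_0+\mu\nabla V_1\|\le(1+\beta u)\|\mathcal R\|+G_1x,\qquad \|\hat{\mathcal R}\|^2\le2\|\mathcal R\|^2+2E^2.$$
Apply the descent lemma to $V_0+\mu V_1$, and use (14) and (15):
$$V_0'+\mu V_1'\le V_0+\mu_hV_1-\tfrac h2(1+\beta u)\|\mathcal R\|^2+h\big((1+\beta u)\|\mathcal R\|+G_1x\big)E+\tfrac h2(1+\beta\bar\mu)E^2 .$$
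The definition of $W$ and the Lipschitz property of $u$ give
$$V_0+\mu_hV_1\le W+\frac{(1-\alpha h)x^2}{2\gamma},\qquad(\mu-u')^2\ge x^2-2xL_uh(\|\mathcal R\|+E).$$
Since $W'=V_0'+\mu V_1'-(\mu-u')^2/(2\gamma)$, we obtain
$$\frac{W'-W}h\le(1+\beta u)\Big(\|\mathcal R\|E-\frac{\|\mathcal R\|^2}2\Big)+\frac{1+\beta\bar\mu}2E^2+\frac{2x\big(L_u\|\mathcal R\|+(L_u+\gamma G_1)E\big)-\alpha x^2}{2\gamma}.$$

Maximizing over $x$ bounds the last term by
$$\frac{L_u^2\|\mathcal R\|^2+(L_u+\gamma G_1)^2E^2}{\alpha\gamma}.$$
We also have $L_u^2/(\alpha\gamma)\le1/8$ and $\|\mathcal R\|E\le\frac18\|\mathcal R\|^2+2E^2$. Therefore
$$W'\le W-\tfrac h4\|\mathcal R\|^2+h\Gamma E^2,\qquad\Gamma=2(1+\beta\bar u)+\frac{1+\beta\bar\mu}2+\frac{(L_u+\gamma G_1)^2}{\alpha\gamma}.$$

Taking $\mu=0$ in the definition of $W$ shows that $W\ge\min_\Theta V_0-\bar u^2/(2\gamma)$. Summing over $t<K$ proves the result with $\Delta_W=W(\theta_0)-\min_\Theta V_0+\bar u^2/(2\gamma)$. ∎
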